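# The Price of Batching in Gaussian Process Bandit Optimization Is the Size of a Determinantal Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Most algorithms for Gaussian process bandit optimization are sequential, and their batch versions are designed and analysed one at a time. We ask how many extra rounds it takes to reproduce an *arbitrary* sequential algorithm with batches of size $B$. For objectives of bounded RKHS norm, we answer this for every continuous kernel on a compact domain.

Let $N(t)$ be the size of the most likely set of the determinantal point process (DPP) with kernel $tK$. After $4N(O(B))$ preliminary rounds, any sequential algorithm can be run $B$ evaluations at a time, and its entire infinite run has the correct law up to a prescribed total variation error. Conversely, some sequential algorithm cannot be reproduced by any batch procedure with fewer than $\Omega(N(\Omega(B)))$ extra rounds. We also determine the exact order of this price under RBF and Matérn priors. For a Matérn-$\nu$ prior in dimension $d$ and large $B$, it is finite if and only if $\nu>d/2$.

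## 1 Introduction

Bayesian optimization searches for the maximum of an expensive, noisy function by modelling it as a Gaussian process (GP). Its standard rules, such as UCB [2], EST [3], expected improvement and entropy search, wait for each observation before choosing the next point. Laboratories and computing clusters can instead perform $B$ evaluations at once.

The usual response is to build a batch version of each rule and prove a new regret bound for it. Kathuria, Deshpande and Kohli [1] did this for UCB and EST. They recognized the exploration step of UCB-PE [5] as greedy maximization of a DPP, and proposed DPPs as the right model for the interaction among parallel evaluations. Such results compare upper bounds for particular algorithms. They leave open how much is lost by batching as such, and whether determinants are intrinsic to that loss. We show that the loss is additive and that a determinant maximization problem measures it.

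### 1.1 Our Contributions

Define the *price of batching* as the least $L$ such that, for every $T$, the first $T$ steps of every sequential algorithm can be reproduced in $\lceil T/B\rceil+L$ rounds, up to a small total variation error.

We first give one method that batches every sequential algorithm [Theorem 3.1]. After a DPP-MAX initialization, it evaluates exactly the points that the algorithm requests. Its error does not accumulate over time. Guarantees on regret, stopping times or anything else therefore transfer with no multiplicative loss.

Our main result is that this method is optimal for every kernel. Over an RKHS ball, the price equals the size of the DPP mode, up to constant factors in the size and in the scaling of the kernel [Theorem 3.3]. The lower bound holds against procedures that know the algorithm and the horizon, evaluate any points they like, and have unlimited computing power.

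We then treat objectives drawn from the GP prior, which is the setting of [1] [Theorems 3.4 and 3.5]. On $[0,1]^d$ the price has the following exact orders as $B\to\infty$.

| Kernel | RKHS ball | GP prior |
|---|---|---|
| RBF | $(\log B/\log\log B)^d$ | $(\log B/\log\log B)^d$ |
| Matérn, $\nu>d/2$ | $B^{d/(2\nu)}$ | $B^{d/(2\nu-d)}$ |
| Matérn, $\nu\le d/2$ | $B^{d/(2\nu)}$ | $\infty$ |

### 1.2 Related Work

BUCB [4] hallucinates pending observations and uses an initial phase of uncertainty sampling to limit the resulting factor in the regret. We borrow both devices. Determinantal batch rules appear in [1, 5, 6]. The randomized kriging believer [7] parallelizes a class of acquisition rules, with a cumulative regret bound that grows multiplicatively with the batch size. Takeno and Iwazaki [8] remove such a factor for Thompson sampling without an initial phase. These methods do not reproduce the law of the sequential algorithm.

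If only worst-case regret matters, purpose-built algorithms need very few batches [9] and, in linear bandits, pay a dimension-free price for delay [10]. Our lower bounds concern the more demanding task of reproducing every algorithm.

The closest precedent for our upper bound is the queue method for finitely many arms [11, 12], which answers a request with a stored observation of the same arm. On a continuous domain a requested point has typically never been evaluated. We replace the queues by a random function and split observations off it, in the manner of Gaussian data fission [13] and pathwise conditioning [14].

Our exchange arguments are standard in D-optimal design; see [15]. The lower bound combines restricted invertibility [16] with pointer chasing in a labelled tree, modelled on tree codes [17] and their list decoding [18]. To our knowledge, the price of batching has not previously been characterized for kernel models.

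## 2 Preliminaries

### 2.1 Gaussian Process Bandit Optimization

Let $\mathcal X$ be a compact metric space, possibly finite. Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$, with RKHS $\mathcal H_k$ and features $\phi(x)=k(x,\cdot)$. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known. In the *ball model*, $\|f\|_k\le F$. In the *prior model*, $f\sim GP(0,k)$, and we assume continuous sample paths.

A sequential algorithm $\mathcal A$ chooses each point as a measurable function of earlier observations and a random seed. Its *record* is the sequence $(x_t,y_t)_{t\ge1}$. Its cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

A *batch procedure* chooses $B$ points in each round, with repetitions allowed, and then sees their noisy values. At the end it outputs a record of length $T$, computed in any way. Let $\Delta(f)$ be the total variation distance between this output and the first $T$ steps of $\mathcal A$, when both run on $f$. The *error* is $\sup_{\|f\|_k\le F}\Delta(f)$ in the ball model and $\mathbb E\Delta(f)$ in the prior model.

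**Definition 2.1.** The price $L_{\rm ball}(B,\delta)$ is the least integer $L\ge0$ such that, for every $\mathcal A$ and $T$, some batch procedure with $\lceil T/B\rceil+L$ rounds has error at most $\delta$ in the ball model. It is $\infty$ if there is no such $L$. The price $L_{\rm prior}(B,\delta)$ is defined likewise.

### 2.2 Determinantal Point Processes

For a finite list $S$ of points, let $K_S$ be its kernel matrix. The DPP with kernel $tK$ gives a set $S$ the weight $\det(tK_S)$, and gives the empty set weight 1. A *mode* is a finite set of maximum weight. Define
$$N(t)=\text{the largest cardinality of a mode of the DPP with kernel } tK .$$

Call a kernel *$(n,\rho)$-compressible* if it is the sum of two positive semidefinite kernels, one of rank at most $n$ and one with diagonal at most $\rho$. Lemma A.1 shows that $N$ is finite and nondecreasing, and that $k$ is $(N(t),1/t)$-compressible.

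## 3 Main Results

We first describe the batching method, then show that its cost is optimal for every kernel, and finally turn to the prior model.

### 3.1 The Batched-$\mathcal A$ Algorithm

The method uses a continuous auxiliary kernel $\kappa$. It stores a random function $\hat f$ and a covariance function $c$. The operation $\mathsf{Update}(x,y,\lambda)$ simultaneously sets
$$\hat f\leftarrow \hat f+\frac{c(\cdot,x)}{c(x,x)+\lambda}\,\big(y-\hat f(x)\big),\qquad c\leftarrow c-\frac{c(\cdot,x)\,c(x,\cdot)}{c(x,x)+\lambda}.$$
With $\lambda=\sigma^2$ this is the usual GP update. Hallucinated observations are processed with $\lambda=-\sigma^2$. This removes from $\hat f$ the information handed to $\mathcal A$, and the real evaluation later restores it.

**Algorithm 1: Batched-$\mathcal A$**

*Input:* $\mathcal A$, $B$, $\kappa$ and an integer $L$.

1. Draw $\hat f\sim GP(0,\kappa)$ and set $c=\kappa$.
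2. (DPP-MAX) Choose $S\in\mathcal X^L$ maximizing $\det(I+B\sigma^{-2}\kappa_S)$. Spend one round on each entry of $S$, evaluating it $B$ times. Call $\mathsf{Update}(x,y,\sigma^2)$ on every observation.
3. In each later round:
   - Repeat $B$ times: obtain the next point $x$ from $\mathcal A$, draw $\zeta\sim\mathcal N(0,\sigma^2-c(x,x))$, give $\tilde y=\hat f(x)+\zeta$ to $\mathcal A$, and call $\mathsf{Update}(x,\tilde y,-\sigma^2)$.
   - Evaluate these $B$ points in parallel, and call $\mathsf{Update}(x,y,\sigma^2)$ on each result.

**Theorem 3.1.** *Suppose that $\kappa$ is $(n,\sigma^2/(4B))$-compressible and $L=4n$. Then Algorithm 1 is well defined. For every $\mathcal A$ and every $f\in\mathcal H_\kappa$, the infinite sequence $(x_t,\tilde y_t)_{t\ge1}$ is within total variation distance $\|f\|_\kappa/2$ of the record of $\mathcal A$ run sequentially on $f$.*

*Proof.* See Appendix 1. ∎

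**Corollary 3.2.** *In this setting the two runs can be coupled so that, with probability at least $1-\|f\|_\kappa/2$,*
$$R_T(\text{Batched-}\mathcal A)\le R_T(\mathcal A)+2\|f\|_\infty BL\qquad\text{for all }T .$$

*Proof.* Couple the records maximally. When they agree, the evaluated sequences differ only by the $BL$ initial points. ∎

### 3.2 Equivalence of the Price of Batching and the Size of the DPP Mode

**Theorem 3.3.** *There are absolute constants $c_0,\delta_0,B_0>0$ such that, for every kernel and all $F,\sigma>0$, $B\ge B_0$ and $0<\delta\le\delta_0$,*
$$c_0\,N\!\Big(\frac{c_0BF^2}{\sigma^2}\Big)-1\;\le\;L_{\rm ball}(B,\delta)\;\le\;4\,N\!\Big(\frac{BF^2}{\sigma^2\delta^2}\Big).$$
*The upper bound holds for all $B\ge1$ and $\delta>0$, and Algorithm 1 attains it.*

*Proof.* See Appendix 2. ∎

The difficulty in the lower bound is that the ball may contain only a few detectable signals at a time. A batch procedure could then hope to invent the observations in advance and correct them occasionally. We show that accuracy forces its output to correlate with the noise in its own evaluations. For an algorithm that walks down a suitable tree, this correlation cannot be built in few rounds.

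### 3.3 Batching under a Gaussian Process Prior

Sample paths usually lie outside $\mathcal H_k$, so we take $\kappa$ to be rougher than $k$.

**Theorem 3.4.** *If an integer $J$ satisfies $\sum_{j>J}2^{-j}\sqrt{N(4^j)}\le\delta\sigma/(4\sqrt B)$, then Algorithm 1 attains*
$$L_{\rm prior}(B,\delta)\le4N(4^J).$$
*For every kernel, $B\ge B_0$ and $\delta\le\delta_0$, we also have $L_{\rm prior}(B,\delta)\ge c_0N(c_0B/\sigma^2)-1$.*

*Proof.* See Appendix 3. ∎

**Theorem 3.5.** *Fix an RBF or Matérn kernel on $[0,1]^d$, along with $F$, $\sigma$ and $0<\delta\le\delta_0$. For all sufficiently large $B$, both prices lie within constant factors of the entries of the table in Section 1.1.*

*Proof.* See Appendix 4. ∎

For example, the $O(\sqrt T\log T)$ high-probability regret bound for GP-UCB under the RBF prior [19] carries over to batches with the additive term $O(B(\log B/\log\log B)^d)$. The same term applies to EST, expected improvement and entropy search, whatever their sequential regret may be.

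## 4 Conclusion

Over an RKHS ball, the number of extra rounds needed to parallelize every sequential algorithm is the size of a DPP mode, and determinant maximization achieves it. Under GP priors we obtained the exact orders for the standard kernels, including the threshold $\nu=d/2$.

The method relies on Gaussian noise of known variance. The absolute constants in the lower bounds are very poor, and we have not optimized them. A characterization for every kernel in the prior model remains open.

## APPENDIX

### Appendix 1: The Batched-$\mathcal A$ Algorithm

**Lemma A.1.**

*(a) Modes exist, and $N$ is finite and nondecreasing. If $S$ is a mode for $tK$, then $\operatorname{tr}(tK_S)^{-1}\le|S|$, and every $\phi(x)$ is within squared distance $1/t$ of $\operatorname{span}\phi(S)$. In particular, $k$ is $(N(t),1/t)$-compressible.*

*(b) For an $(n,\rho)$-compressible kernel, every list $S$ and every $t>0$ satisfy $\operatorname{tr}[tK_S(I+tK_S)^{-1}]\le n+t\rho|S|$.*

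*(c) If $k$ is $(n,1/(4t))$-compressible, then $N(t)\le4n$. If some $p$ points have kernel matrix $\succeq(2/t)I$, then $N(t)\ge p/2$.*

*Proof.* (a) Adding $x$ to $S$ multiplies the weight by $t\cdot\operatorname{dist}(\phi(x),\operatorname{span}\phi(S))^2$. Partition $\mathcal X$ into finitely many cells on which $\|\phi(x)-\phi(x')\|^2\le1/(2t)$. The factor is bounded, and it is at most $1/2$ when the cell of $x$ is already occupied. So the weights tend to zero uniformly as $|S|\to\infty$, and compactness gives a mode.

Monotonicity follows from $\det(t'K_S)=(t'/t)^{|S|}\det(tK_S)$. Deleting the $i$th point multiplies the weight by $[(tK_S)^{-1}]_{ii}$. At a mode, the factors for both addition and deletion are at most 1.

(b) By Weyl's inequality, the eigenvalues of $K_S$ beyond the largest $n$ sum to at most $\rho|S|$.

(c) For a mode, (a) and the convexity of $u\mapsto1/(1+u)$ show that the trace in (b) is at least $|S|/2$. Hence $N(t)/2\le n+N(t)/4$. For the second claim, the eigenvalue bound in the proof of (b) gives $(p-N(t))\cdot2/t\le p/t$. ∎

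**Lemma A.2.** *Under the assumptions of Theorem 3.1, $\max_xc(x,x)<\sigma^2/B$ after step 2.*

*Proof.* Put $t=B/\sigma^2$ and append $x$ to $S$ to obtain $S'$. Let $\ell_i$ be the diagonal entries of $t\kappa_{S'}(I+t\kappa_{S'})^{-1}$. Then
$$1-\ell_i=\frac{\det(I+t\kappa_{S'-i})}{\det(I+t\kappa_{S'})}.$$
By the optimality of $S$, the entry $\ell_x$ is the smallest. Lemma A.1(b) gives $\ell_x\le n/(4n+1)+1/4<1/2$. The Schur complement formula gives $1-\ell_x=1/(1+t\,c(x,x))$, and the claim follows. ∎

*Proof of Theorem 3.1.* Fix an orthonormal basis of $\mathcal H_\kappa$, and let $\psi(x)\in\ell^2$ list its values at $x$. Represent $\hat f$ by its coefficient sequence, whose entries are initially independent standard normals. Write $c(x,x')=\langle\psi(x),C\psi(x')\rangle$, with $C=I$ initially. An update adds a multiple of $C\psi(x)$ to the coefficients. By the Sherman–Morrison formula, it adds $\psi(x)\psi(x)^*/\lambda$ to $C^{-1}$.

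*The algorithm is well defined.* Let $\bar v=\max_xc(x,x)$, and suppose $\bar v<\sigma^2$. A negative update raises $\bar v$ to at most $\bar v+\bar v^2/(\sigma^2-\bar v)$, so it lowers $1/\bar v$ by at most $\sigma^{-2}$. By Lemma A.2, $\bar v<\sigma^2$ therefore holds before each of the first $B$ negative updates. The $B$ positive updates then restore $C$ exactly, and the argument repeats in every round.

*An ideal run.* Suppose that the coefficients of $f$ were added to the initial coefficients of $\hat f$. Let $e$ be the coefficient sequence of $\hat f-f$. We claim that, conditionally on the seed of $\mathcal A$ and the hallucinated record so far, $e$ is centred Gaussian with covariance $C$. We do not condition on the real observations. The points used in updates, and hence $C$, are functions of the conditioning variables.

The claim holds initially. Write $\psi=\psi(x)$ and $v=c(x,x)$. A positive update with fresh noise $\varepsilon$ gives
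$$e'=e+\frac{C\psi}{\sigma^2+v}\big(\varepsilon-\langle\psi,e\rangle\big).$$
This is centred Gaussian with covariance $C-C\psi\psi^*C/(\sigma^2+v)$, as required.

A hallucination followed by its negative update gives
$$\tilde y-f(x)=\langle\psi,e\rangle+\zeta,\qquad e'=e-\frac{C\psi}{\sigma^2-v}\,\zeta .$$
These are jointly Gaussian and centred. The first has variance $\sigma^2$, and the second has covariance $C+C\psi\psi^*C/(\sigma^2-v)$. Their cross-covariance is $C\psi-C\psi=0$, so they are independent.

Thus the claim survives conditioning on $\tilde y$. Moreover, $\tilde y\sim\mathcal N(f(x),\sigma^2)$ given the past record. The ideal run therefore has exactly the sequential law.

*The actual run.* The two runs apply the same randomized map to their initial coefficient sequences. These are standard Gaussian sequences whose means differ by a vector of norm $\|f\|_\kappa$. Their total variation distance is at most $\|f\|_\kappa/\sqrt{2\pi}\le\|f\|_\kappa/2$, and a common map cannot increase it. ∎

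### Appendix 2: The Price of Batching and the Size of the DPP Mode

For the upper bound in Theorem 3.3, take $\kappa=(F/2\delta)^2k$ and $t=BF^2/(\sigma^2\delta^2)$. By Lemma A.1(a), $\kappa$ is $(N(t),\sigma^2/(4B))$-compressible. Also $\|f\|_\kappa\le2\delta$ on the ball, so Theorem 3.1 applies.

In all lower bounds we rescale $f$ and $k$ so that $\sigma=1$. Fix
$$\eta=10^{-8},\qquad\beta=10^{-13},\qquad\Lambda=3\eta^{-2}+1,\qquad M=2/\beta .$$

#### From a mode to test functions

We use the following form of restricted invertibility [16]. If a nonzero matrix $U$ has $n$ columns and $0<\epsilon<1$, then some $\lfloor\epsilon^2\|U\|_F^2/\|U\|^2\rfloor$ of its columns have Gram matrix $\succeq(1-\epsilon)^2(\|U\|_F^2/n)I$.

**Lemma A.3.** *Let $1/\epsilon\ge8$ be an integer and let $1\le p\le\epsilon^2N(t)/12$. There are points $z_1,\dots,z_p$ and functions $g_1,\dots,g_p$ such that*
$$g_i(z_j)=\mathbf 1\{i=j\},\qquad\sup_x\sum_ig_i(x)^2\le\frac1{1-4\epsilon},\qquad\|g_i\|_k^2\le12t .$$

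*Proof.* Write $N=N(t)$ and $n=N/\epsilon$. Choose $S=(x_1,\dots,x_n)$ maximizing $\det(I+\epsilon tK_S)$, and put
$$\Sigma=\Big(I+\epsilon t\sum_j\phi(x_j)\phi(x_j)^*\Big)^{-1},\qquad\ell(x)=\epsilon t\langle\phi(x),\Sigma\phi(x)\rangle,\qquad\ell_*=\max_x\ell(x).$$
Replacing $x_j$ by $x$ multiplies the determinant by at least $(1-\ell(x_j))(1+\ell(x))$. Hence $\ell(x_j)\ge\ell_*/(1+\ell_*)$. Lemma A.1 gives $\sum_j\ell(x_j)=\operatorname{tr}(I-\Sigma)\le2N$. Therefore $\ell_*/(1+\ell_*)\le2\epsilon$, and $\ell(x_j)\ge(1-2\epsilon)\ell_*$ for all $j$.

Let $S_0$ be a mode of size $N$. By Lemma A.1(a), at least $N/2$ eigenvalues of $tK_{S_0}$ are at least $1/2$. So $t\sum_{x\in S_0}\phi(x)\phi(x)^*\succeq P/2$ for a projection $P$ of rank at least $N/2$. It follows that
$$N\ell_*\ge\tfrac\epsilon2\operatorname{tr}(\Sigma P)\ge\tfrac\epsilon2\,(N/2-n\ell_*),$$
which gives $\ell_*\ge\epsilon/6$.

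Set $u(x)=(\epsilon t/\ell_*)^{1/2}\Sigma^{1/2}\phi(x)$. Then $\|u(x)\|\le1$ for all $x$, and $\|u(x_j)\|^2\ge1-2\epsilon$. Also
$$\sum_ju(x_j)u(x_j)^*=(I-\Sigma)/\ell_*\preceq(6/\epsilon)I.$$
Restricted invertibility yields points $z_1,\dots,z_p$ whose vectors $u(z_i)$ have Gram matrix $\succeq(1-4\epsilon)I$. The dual basis $(\tilde u_i)$ of their span has Gram matrix $\preceq(1-4\epsilon)^{-1}I\preceq2I$. The functions $g_i(x)=\langle\tilde u_i,u(x)\rangle$ have all three properties, the last because $\epsilon t/\ell_*\le6t$. ∎

#### A hard sequential algorithm

Consider the complete 4-ary tree with $m$ levels. A *route* is a word of $m$ symbols from $\{1,2,3,4\}$. It visits one node on each level and leaves that node by the corresponding symbol. A *subtree* is a set of nodes closed under taking ancestors.

**Lemma A.4.** *There is an absolute integer $w$ such that, for every $m$, the nodes $a$ can be given labels $i(a)\in[wm]$ with two properties. Labels along each route are distinct. Every subtree $\mathcal T$ with at most $\Lambda m$ nodes carries at least $|\mathcal T|-\beta m$ distinct labels.*

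*Proof.* Label from the top down, choosing uniformly among the labels not used by ancestors. In a fixed subtree of size at most $\Lambda m$, each node repeats an earlier label with conditional probability at most $\Lambda/(w-1)$. More than $\beta m$ repeats thus have probability at most $2^{\Lambda m}(\Lambda/(w-1))^{\beta m}$. Listing the set of children of each node shows that there are at most $16^{\Lambda m}$ such nonempty subtrees. Choose $w$ with $32^\Lambda(\Lambda/(w-1))^\beta<1$. ∎

Let $p=wm$, and suppose that points $z_i$ and continuous functions $g_i$, for $i\le p$, satisfy $g_i(z_j)=\mathbf 1\{i=j\}$. Assume $B\ge M$ and put $b=\lfloor B/M\rfloor$, so that $B/(2M)\le b\le B/M$.

The algorithm $\mathcal A$ starts at the root. At a node labelled $i$ it evaluates $z_i$ exactly $b$ times and computes $Y_i=b^{-1/2}\sum y$. It leaves the node by the symbol naming the quadrant of $Y_i\bmod2\pi$. Its horizon is $T=mb$. Any record of length $T$, split into blocks of length $b$, likewise determines a route and values $Y_i$ for the labels on that route.

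Let $h$ be a *base function*, possibly random, and put $\mu_i=\sqrt b\,h(z_i)$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to a run on the objective $h$ and include the average over $h$. Our filtrations contain $h$ and the random seed from the start.

For $\xi\sim\mathcal N(0,1)$, the Fourier series of the square wave gives
$$\mathbb E[\xi\operatorname{sgn}\sin(\mu+\xi)]=\frac4\pi\sum_{j\ge1\text{ odd}}e^{-j^2/2}\cos(j\mu).$$
This exceeds $1/2$ when $\cos\mu\ge1/\sqrt2$, which a shift by a multiple of $\pi/2$ can always arrange. Hence there are maps $\chi_i$ from symbols to $\{\pm1\}$, determined by $h$, such that
$$\mathbb E_\xi[\xi\,\chi_i(\text{quadrant of }\mu_i+\xi)]\ge1/2.$$
Given a route, let $v_i$ be $\chi_i$ applied to the symbol at its node labelled $i$. Set $v_i=0$ if the label $i$ is not on the route.

For a procedure with $R$ rounds, define
$$Z_i(r)=b^{-1/2}\sum g_i(x)\,(y-h(x)),\qquad W_i(r)=b^{-1}\sum g_i(x)^2,$$
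where both sums run over its real evaluations in rounds $1,\dots,r$. Then $Z_i(r)$ is a martingale with conditionally Gaussian increments and predictable variance $W_i(r)$. Write $Z_i,W_i$ for the final values, and $v$ for the vector of the output route.

For $\mathcal A$ itself, $Z_i=Y_i-\mu_i$ on the route. Thus $\sum_iW_i=m$ and
$$\mathbb E^{\mathcal A}\langle v,Z\rangle\ge m/2.\tag{1}$$

#### Accuracy forces correlation

**Lemma A.5.** *Suppose that a batch procedure always has $\sum_iW_i\le2m$. Let $\theta\in\mathbb R^p$ be independent of $h$, and put $\bar\Delta=\mathbb E\,\Delta(h+b^{-1/2}\sum_i\theta_ig_i)$. Then $\mathbb E\langle v,Z\rangle\ge m/4$ in either of the following cases.*

*(i) $\theta$ is uniform on the $2p$ signed coordinate vectors of length $1/24$, and $\bar\Delta\le1/(384w)$.*

*(ii) $\theta\sim\mathcal N(0,I/(1600m))$, and $\bar\Delta\le10^{-3}$.*

*Proof.* Fix $h$ and $\theta$, and let $f=h+b^{-1/2}\sum_i\theta_ig_i$. For any procedure, the likelihood ratio of $f$ to $h$ is
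$$\mathcal L=\exp(\langle\theta,Z\rangle-V/2),\qquad V=\sum(f(x)-h(x))^2,$$
where the sum runs over its evaluations. The variable $\mathcal L-1-\log\mathcal L$ is nonnegative and has mean $\mathbb E_hV/2$. Hence $\mathbb E_h|\mathcal L-1-\langle\theta,Z\rangle|\le\mathbb E_hV$. For $X=\operatorname{sgn}\langle v,\theta\rangle$ this gives
$$\big|\mathbb E_fX-\mathbb E_hX-\mathbb E_h[X\langle\theta,Z\rangle]\big|\le\mathbb E_hV .$$

Apply this to both the batch procedure and $\mathcal A$. Their values of $\mathbb E_fX$ differ by at most $2\Delta(f)$.

Now average over $\theta$ and $h$. A run on $h$ is independent of $\theta$. In both cases $\theta$ is symmetric, has covariance $s^2I$, and satisfies $\mathbb E_\theta[X\theta]=\alpha v$, for constants $s$ and $\alpha$. Therefore
$$\big|\mathbb E\langle v,Z\rangle-\mathbb E^{\mathcal A}\langle v,Z\rangle\big|\le(2\bar\Delta+3s^2m)/\alpha .$$
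In case (i), $s^2=1/(576p)$ and $\alpha=1/(24p)$. In case (ii), $s^2=1/(1600m)$ and $\alpha=\sqrt{2/\pi}/(40m)$. Either way the right side is at most $m/4$, and (1) finishes the proof. ∎

#### Few rounds prevent correlation

Let $H_r=\{i:W_i(r)\ge\eta\}$. Let $D$ be the number of labels in $H_R$ that are not on the output route.

**Lemma A.6.** *Suppose that $R\le\beta m$ and that $\sum_iW_i\le2m$ always holds. Suppose also that either (a) $\mathbb ED\le\beta m$, or (b) the $g_i$ have disjoint supports. Then $\mathbb E\langle v,Z\rangle<m/4$.*

*Proof. Step 1: a growing subtree.* A chain *hangs* from a subtree $\mathcal T$ if it is a downward path outside $\mathcal T$ whose first node is the root or has its parent in $\mathcal T$.

Start with $\mathcal T_0=\emptyset$. To form $\mathcal T_r$ from $\mathcal T_{r-1}$, repeatedly add a shortest hanging chain in which at least an $\eta$ fraction of the labels lie in $H_r$. Break ties in a fixed way, and stop when no such chain remains. The subtree $\mathcal T_r$ is determined before the observations of round $r$.

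At all times, at least $\eta|\mathcal T|$ nodes of the current subtree have labels in $H_R$. Also $|H_R|\le2m/\eta$. Whenever $|\mathcal T|\le\Lambda m$, Lemma A.4 gives $\eta|\mathcal T|\le2m/\eta+\beta m$, and so $|\mathcal T|\le(\Lambda-1)m$. Each addition has at most $m$ nodes. By induction, $|\mathcal T_R|\le(\Lambda-1)m$.

Let $r(a)$ be the round in which node $a$ enters the subtree, with $r(a)=R+1$ if it never does. Split $\langle v,Z\rangle=E_1+E_2$, where
$$E_1=\sum_{a\in\text{route}}v_{i(a)}Z_{i(a)}(r(a)-1),\qquad E_2=\sum_{a\in\text{route}}v_{i(a)}\big[Z_{i(a)}-Z_{i(a)}(r(a)-1)\big].$$

*Step 2: $\mathbb EE_1\le0.04m$.* Put $Z_i^*=\max_r|Z_i(r)|$. Doob's inequality gives $\mathbb E\sum_i(Z_i^*)^2\le8m$.

The route nodes with $r(a)=r$ form a chain hanging from $\mathcal T_{r-1}$. By construction, at most an $\eta$ fraction of them have labels in $H_{r-1}$. So at most $\eta m$ route nodes satisfy $i(a)\in H_{r(a)-1}$. By Cauchy–Schwarz, they contribute at most $\sqrt{8\eta}\,m$ to $\mathbb EE_1$.

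Every other route node contributes at most $Z^\circ_{i(a)}$, where $Z_i^\circ=\max\{|Z_i(r)|:W_i(r)<\eta\}$. Let $\bar Z_i$ be $Z_i$ stopped just before the round in which $W_i$ reaches $\eta$. It is a martingale, because $W_i(r)$ is predictable. Its variance increments $d_r$ sum to at most $\min(\eta,W_i)$. Hence
$$\mathbb E\bar Z_i(R)^4=\mathbb E\sum_r\big(6\bar Z_i(r-1)^2d_r+3d_r^2\big)\le6\eta\,\mathbb E(Z_i^\circ)^2+3\eta\,\mathbb EW_i\le27\eta\,\mathbb EW_i .$$
Doob's inequality now gives $\mathbb E\sum_i(Z_i^\circ)^4\le172\eta m$. By Hölder's inequality, these nodes contribute at most $(172\eta)^{1/4}m$. The two contributions sum to less than $0.04m$.

*Step 3a: $\mathbb EE_2\le0.08m$ under (a).* For $a\in\mathcal T_R$ we define a guess $\hat v_a$. Suppose that $a$ is the first node to enter with its label, and that it has exactly one child in $\mathcal T_{r(a)}$. Then $\hat v_a$ is $\chi_{i(a)}$ applied to the symbol leading to that child. Otherwise $\hat v_a=0$. The guess is fixed before the observations of round $r(a)$, so
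$$\hat E_2=\sum_{a\in\mathcal T_R}\hat v_a\big[Z_{i(a)}-Z_{i(a)}(r(a)-1)\big]$$
has mean zero.

Let $O$ be the number of nodes of $\mathcal T_R$ off the route. Each added chain was shortest, so each of its final segments has at least an $\eta$ fraction of its labels in $H_R$. The part of a chain that lies off the route is a final segment. Applying Lemma A.4 to the union of $\mathcal T_R$ and the route gives $\eta O\le D+\beta m$.

The coefficients of a node of $\mathcal T_R$ in $E_2$ and $\hat E_2$ can differ only if the node:

- is off the route, or has a child in $\mathcal T_R$ off the route (at most $2O$ nodes);
- is the last route node in some $\mathcal T_r$ (at most $R$ nodes); or
- is not the first to enter with its label (at most $\beta m$ nodes).

The number $Q$ of such nodes therefore satisfies $\mathbb EQ\le5\beta m/\eta$. In each of the two sums, the nodes with nonzero coefficients have distinct labels. Thus $|E_2-\hat E_2|\le4\big(Q\sum_i(Z_i^*)^2\big)^{1/2}$, and
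$$\mathbb EE_2\le4\sqrt{40\beta/\eta}\;m=0.08m .$$

*Step 3b: $\mathbb EE_2\le0.08m$ under (b).* Build an auxiliary partial route using independent randomness. Once $\mathcal T_r$ is formed, extend this route until it leaves $\mathcal T_r$, choosing uniformly among the possible continuations. There are at most $1+3|\mathcal T_r\setminus\mathcal T_{r-1}|$ of them.

Let $E_2'$ be the value of $E_2$ for the auxiliary route. It is the final value of a martingale with conditionally Gaussian increments. Since the supports are disjoint, its total conditional variance is at most $2m$. Hence $\mathbb Ee^{\lambda E_2'}\le e^{\lambda^2m}$ for all $\lambda>0$.

Condition on the whole run of the procedure. By the AM–GM inequality, the auxiliary route agrees with the output route, up to and including its exit from $\mathcal T_R$, with probability at least $e^{-q}$, where
$$q=R\log(1+3\Lambda m/R)\le\beta m\log(1+3\Lambda/\beta)\le10^{-11}m .$$
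Therefore $\mathbb Ee^{\lambda E_2}\le e^{q+\lambda^2m}$. Jensen's inequality and optimization over $\lambda$ give $\mathbb EE_2\le2\sqrt{qm}\le0.08m$.

In both cases $\mathbb E\langle v,Z\rangle\le0.12m$. ∎

#### Accuracy forces evaluations onto the route

Put $\gamma=\beta\eta/5$, $A=4\gamma^{-3/2}$ and $\delta_1=\gamma e^{-A^2/2}/(2w)$.

**Lemma A.7.** *Suppose that $\sum_iW_i\le(1+\gamma)m$ always holds, and that $\mathbb E\,\Delta(h+ab^{-1/2}g_i)\le\delta_1$ for all $i$ and all real $a$ with $|a|\le A$. Then $\mathbb ED\le\beta m$.*

*Proof.* Let $\pi_i$ be the probability that $\mathcal A$, run on $h$, visits the label $i$. Then $\sum_i\pi_i=m$. Adding a multiple of $g_i$ to the objective does not change $\pi_i$.

Let $G_i$ be the event that $i$ is on the route and $|Y_i-\mu_i|\le\gamma^{-1/2}$. Under either objective $h\pm Ab^{-1/2}g_i$, the batch procedure produces $G_i$ with probability at most $\pi_ie^{-(A-\gamma^{-1/2})^2/2}+\delta_1$.

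The two likelihood ratios relative to $h$ have average $\cosh(AZ_i)e^{-A^2W_i/2}$. This is at least $e^{-(1-\gamma)A^2/2}$ when $W_i\le1-\gamma$. Hence
$$\mathbb P(G_i,\ W_i\le1-\gamma)\le\pi_ie^{-4/\gamma^2}+\delta_1e^{A^2/2}\le\gamma\pi_i+\delta_1e^{A^2/2}.$$
Chebyshev's inequality and accuracy at $h$ also give $\mathbb P(i\text{ on the route},\ G_i^c)\le\gamma\pi_i+\delta_1$.

Let $U$ count the route labels with $W_i\le1-\gamma$. Summing over the $wm$ labels gives $\mathbb EU\le3\gamma m$. Finally,
$$\eta D\le(1+\gamma)m-(1-\gamma)(m-U)\le2\gamma m+U,$$
so $\mathbb ED\le5\gamma m/\eta=\beta m$. ∎

*Proof of the lower bound in Theorem 3.3.* Take $h=0$, $B_0=M$ and $\delta_0=\delta_1^2/e$. Fix an integer $1/\epsilon\ge8$ with $(1-4\epsilon)^{-1}\le1+\gamma/3$. Put
$$t=\frac{BF^2}{24MA^2},\qquad m=\Big\lfloor\frac{\epsilon^2N(t)}{12w}\Big\rfloor .$$
If $m=0$, then $N(t)$ is bounded by an absolute constant and the claim is trivial for small $c_0$. Otherwise take $p=wm$ test functions from Lemma A.3. For $|a|\le A$ we have $\|ab^{-1/2}g_i\|_k\le F$, so these objectives lie in the ball.

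Let $L=L_{\rm ball}(B,\delta)$, and suppose that $L+1\le\gamma m/(6M)$. Then some procedure with error at most $\delta$ reproduces $\mathcal A$ in $R\le mb/B+L+1\le\beta m$ rounds. It makes $RB\le(1+\gamma/3)mb$ evaluations, so
$$\sum_iW_i\le(1+\gamma/3)^2m\le(1+\gamma)m .$$
Lemmas A.7 and A.6(a) give $\mathbb E\langle v,Z\rangle<m/4$, which contradicts Lemma A.5(i). Hence
$$L+1>\frac{\gamma m}{6M}\ge\frac{\gamma\epsilon^2}{144Mw}\,N(t).$$
Since $N$ is nondecreasing, the theorem follows. ∎

### Appendix 3: Batching under a Gaussian Process Prior

*Proof of Theorem 3.4. Upper bound.* Let $n_j=N(4^j)$, and let $E_j$ be the span of the features of a mode for $4^jK$. Let $k_J$ be the kernel of the features projected onto $E_J$. For $j>J$, let $k_j$ be the kernel of their projections onto the orthogonal complement of $E_J+\dots+E_{j-1}$ in $E_J+\dots+E_j$.

By Lemma A.1(a), $k=\sum_{j\ge J}k_j$, the rank of $k_j$ is at most $n_j$, and $k_j(x,x)\le4^{1-j}$ for $j>J$. We omit the indices with $n_j=0$. Put $\Xi=\delta\sigma/(4\sqrt B)$ and define
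$$\kappa=\sum_{j\ge J}a_jk_j,\qquad a_J=\frac{n_J}{\delta^2},\qquad a_j=\frac{\Xi\,2^j\sqrt{n_j}}{\delta^2}\quad(j>J).$$
The terms with $j>J$ converge uniformly, and their sum has diagonal at most $4\Xi^2/\delta^2=\sigma^2/(4B)$. So $\kappa$ is continuous and $(n_J,\sigma^2/(4B))$-compressible.

Write $f=\sum_jf_j$ with independent $f_j\sim GP(0,k_j)$. Then
$$\mathbb E\|f\|_\kappa^2\le\sum_j\frac{\mathbb E\|f_j\|_{k_j}^2}{a_j}\le\sum_j\frac{n_j}{a_j}\le2\delta^2 .$$
In particular $f\in\mathcal H_\kappa$ almost surely. Theorem 3.1 gives error at most $\mathbb E\|f\|_\kappa/2\le\delta$.

*Lower bound.* Repeat the proof of Theorem 3.3 with $h\sim GP(0,k)$ and $F=1$. That proof needs only $\mathbb E\Delta(h+g)\le\delta_1$ for each $g$ with $\|g\|_k\le1$. By the Cameron–Martin formula, the density of the law of $h+g$ relative to that of $h$ has second moment $e^{\|g\|_k^2}\le e$. Since $0\le\Delta\le1$, Cauchy–Schwarz gives $\mathbb E\Delta(h+g)\le\sqrt{e\delta}\le\delta_1$. ∎

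### Appendix 4: Exact Rates for RBF and Matérn Kernels

In this appendix, constants may depend on the kernel, $d$, $F$, $\sigma$ and $\delta$. We use a standard fact. If every data vector $\theta$ on a finite set $S$ has an interpolant of squared RKHS norm at most $\|\theta\|^2/\lambda$, then $K_S\succeq\lambda I$.

**Lemma A.8.** *For $k(x,y)=e^{-\|x-y\|^2/(2l^2)}$ on $[0,1]^d$, we have $N(t)=\Theta((\log t/\log\log t)^d)$.*

*Proof.* The kernel has the expansion $k(x,y)=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(y)$, where
$$\varphi_\alpha(x)=\frac{x^\alpha e^{-\|x\|^2/(2l^2)}}{l^{|\alpha|}\sqrt{\alpha!}} .$$
The terms with $|\alpha|<q$ have total rank at most $q^d$. The diagonal of the remainder is a Poisson tail, bounded by $(d/l^2)^q/q!$. Lemma A.1(c) gives the upper bound.

On the grid $\{1/q,\dots,1\}^d$, each tensor Lagrange polynomial has degree below $q$ in every variable. Its coefficients have absolute sum at most $(2q)^{qd}$. Multiply the polynomial for the grid point $z$ by $e^{(\|z\|^2-\|x\|^2)/(2l^2)}$. Since $\|\varphi_\alpha\|_k\le1$, the resulting interpolants have norm $e^{O(q\log q)}$. The kernel matrix of the grid is therefore $\succeq e^{-O(q\log q)}I$, and Lemma A.1(c) gives the lower bound. ∎

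**Lemma A.9.** *For the Matérn-$\nu$ kernel on $[0,1]^d$, we have $N(t)=\Theta(t^{d/(2\nu)})$. Moreover, for every $p$ there are points $z_1,\dots,z_p$ and smooth, disjointly supported functions $g_1,\dots,g_p$ with $|g_i|\le1=g_i(z_i)$ and*
$$\Big\|\sum_i\theta_ig_i\Big\|_k^2\le C_0\,p^{2\nu/d}\|\theta\|^2\qquad\text{for all }\theta.\tag{2}$$

*Proof.* We use two known facts [20, 21]. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. Noise-free conditioning on a grid of spacing $1/q$ covering a neighbourhood of the cube leaves variance $O(q^{-2\nu})$ on the cube. The second fact shows that $k$ is $(O(q^d),O(q^{-2\nu}))$-compressible, which gives the upper bound on $N$.

Let $q=\lceil p^{1/d}\rceil$, and place rescaled copies of one smooth bump inside $p$ distinct cells of side $1/q$. For each integer $j\ge0$, disjointness gives $\|\sum_i\theta_ig_i\|_{H^j}^2=O(q^{2j-d})\|\theta\|^2$. Hölder's inequality in the Fourier domain extends this to $j=\nu+d/2$, which proves (2). The kernel matrix of the $z_i$ is then $\succeq C_0^{-1}p^{-2\nu/d}I$, and Lemma A.1(c) gives the lower bound on $N$. ∎

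*Proof of Theorem 3.5.* The entries for the ball follow from Theorem 3.3 and the last two lemmas. For the RBF prior, the condition of Theorem 3.4 holds with $J=O(\log B)$, so its upper and lower bounds have the same order.

For the Matérn prior with $\nu>d/2$, the sum in Theorem 3.4 is $O(2^{-J(1-d/(2\nu))})$. We can therefore take $2^J=O(B^{\nu/(2\nu-d)})$, which gives
$$L_{\rm prior}=O(2^{Jd/\nu})=O(B^{d/(2\nu-d)}).$$

It remains to prove the lower bounds for the Matérn prior. Use the algorithm $\mathcal A$ of Appendix 2 with the $p=wm$ bumps of Lemma A.9. Suppose that
$$C_0(wm)^{2\nu/d}\le1600\,mb.\tag{3}$$
By (2), the kernel $k-(1600mb)^{-1}\sum_ig_i\otimes g_i$ is positive semidefinite. Let $h$ be a centred GP with this kernel, and let $\theta\sim\mathcal N(0,I/(1600m))$ be independent of $h$. Then $h+b^{-1/2}\sum_i\theta_ig_i$ has exactly the prior law.

Let $L=L_{\rm prior}(B,\delta)$, and suppose that $L+1\le m/(2M)$. Then some procedure with error at most $\delta\le10^{-3}$ uses $R\le\beta m$ rounds and at most $2mb$ evaluations. Thus $\sum_iW_i\le2m$, and Lemmas A.5(ii) and A.6(b) contradict each other. Hence $L+1>m/(2M)$ for every $m$ that satisfies (3).

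Recall that $b=\Theta(B)$. If $\nu>d/2$, condition (3) allows $m=\Theta(B^{d/(2\nu-d)})$, which matches the upper bound. If $\nu\le d/2$ and $B$ is large enough, (3) holds for every $m$, so $L=\infty$. ∎
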